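# Spare Nodes and Phantom Clusters: Sharp Identifiability Limits for Graphon Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph datasets are often modeled as mixtures of graphons, whose components are then sought through motif densities. We determine how much any such method can learn from an unlimited supply of graphs on $n$ nodes. For a $[0,1]$-valued statistic of $k$-node subgraphs, the distribution of its mean across the components is determined to Wasserstein error $O(\min\{1,\sqrt k/(n-k)\})$. This rate is optimal for all $2\le k\le n$, in the worst case over statistics and finite mixtures. Earlier guarantees vanish only when $k=o(n)$, whereas the true boundary is $k=n-\Theta(\sqrt n)$. Beyond this boundary, even the clusters are not identifiable. For every large $n$, we construct a graphon whose $n$-node law is *exactly* that of a balanced mixture of two graphons, although these two can be told apart with probability $1-o(1)$ from a single graph on $n-o(\sqrt n)$ nodes. For a fixed number of components, $n-k\gg\sqrt n$ and $k\ge n/2+3\sqrt n$, we also find the exact exponent of the information that $k$ nodes can carry about such hidden components.

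## 1. Introduction

Graphons are nonparametric generative models for dense graphs, and motif densities are their moments (Lovász, 2012). When a dataset contains several populations, it is natural to model it as a mixture of graphons (Mukherjee et al., 2017). Azizpour, Ramezanpour and Segarra (2025) cluster graphs by their empirical motif densities, fit one graphon to each cluster, and use these graphons for mixup and contrastive learning. Their pipeline rests on a concentration bound. For a motif $F$ with $k$ nodes and $e(F)$ edges, the sampling error in an $n$-node graph is of order at most $\lfloor n/k\rfloor^{-1/2}+e(F)/n$. They note that larger motifs are needed when components agree on small ones. This raises two questions: *how large can the motifs be, and does a well-separated cluster have to correspond to a distinct generative model?*

Existing answers depend on $\lfloor n/k\rfloor$, the number of disjoint $k$-node blocks in a graph. Such blocks are independent samples from the same component, so the theory of grouped samples applies to them. Vandermeulen and Scott (2019) show that $2K-1$ samples per group identify a mixture of $K$ components, which covers $k\le n/(2K-1)$. With no bound on $K$, the moment method of Tian et al. (2017) recovers the distribution of a component's mean to error $O(k/n)$. All of these arguments stop when $k>n/2$, because two disjoint blocks no longer fit. The same restriction appears in unbiased variance estimation for U-statistics (Wang and Lindsay, 2014; Xu et al., 2022).

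We show that the relevant quantity is the number $s=n-k$ of *spare nodes*. About $\sqrt k$ spare nodes can do the work of an entire additional block, and in the worst case fewer cannot. The contributions are the following.

- With unlimited graphs, the worst-case error for the distribution of a bounded $k$-node moment across components is $\Theta(\min\{1,\sqrt k/(n-k)\})$.
- For every large $n$, we construct *phantom clusters*: two almost perfectly separated graphons whose mixture has exactly the same $n$-node law as a single graphon. We also construct well-separated two-component mixtures that no algorithm can cluster, however many graphs it sees.
- We bound the information that $k$ nodes carry about phantom clusters. For a fixed number of components, $s\gg\sqrt n$ and $k\ge n/2+3\sqrt n$, our construction attains the exponent of this bound.

## 2. Preliminary

### 2.1 Graphon

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $\mathbb G(k,W)$, draw independent uniform variables $\eta_i$ and $\xi_{ij}$ in $[0,1]$, one for each node and each pair in $[k]$. Join $i$ and $j$ when $\xi_{ij}<W(\eta_i,\eta_j)$. We write $P_k(W)$ for the law of this graph.

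**Moments.** A *$k$-node statistic* is a real function $h$ of a graph on $[k]$. Its *moment* is
$$\theta_h(W)=\mathbb E\,h(\mathbb G(k,W)).$$
If $h$ indicates that all edges of a motif $F$ are present, then $\theta_h(W)$ is the motif density $t(F,W)$. By inclusion–exclusion, every $k$-node moment is a linear combination of densities of motifs with at most $k$ nodes.

**Direct sums.** To form $U_1\oplus\dots\oplus U_L$, split $[0,1]$ into $L$ equal intervals, called *sides*. Place a rescaled copy of $U_u$ on the $u$-th diagonal block, and zero elsewhere. In a sample, each node picks a uniform side, and no edge joins different sides. Given these choices, the sides induce independent samples from $U_1,\dots,U_L$.

### 2.2 Graphon mixtures

A mixture $\mathcal M$ consists of finitely many graphons $W_a$ with positive weights $w_a$ summing to one. Its $k$-node law is $P_k(\mathcal M)=\sum_a w_aP_k(W_a)$, and $\mathbb E_{\mathcal M}$ denotes the weighted average over components. Two mixtures are *$n$-equivalent* if their $n$-node laws are equal. No number of independent $n$-node graphs can distinguish them.

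Let $\theta_h(\mathcal M)=\sum_a w_a\delta_{\theta_h(W_a)}$ be the distribution of a moment across components. We compare such distributions by the Wasserstein distance $\mathsf W_1$, the largest difference in expectation of a 1-Lipschitz function. Logarithms are natural unless a base is given, and $c,C$ denote positive absolute constants.

## 3. Methods

Section 3.1 gives the optimal accuracy for the moments of the components. Section 3.2 presents the construction behind the lower bounds and its consequences for clustering. Section 3.3 shows that the construction is extremal.

### 3.1 Recovering the Moments of the Components

Define
$$\omega(n,k)=\sup\ \mathsf W_1\big(\theta_h(\mathcal M),\theta_h(\mathcal M')\big),$$
where the supremum is over all $k$-node statistics $h$ with values in $[0,1]$ and all $n$-equivalent mixtures $\mathcal M,\mathcal M'$. A learner who knows $P_n(\mathcal M)$ attains error $\omega(n,k)$ by choosing any mixture consistent with it. No learner has worst-case error below $\omega(n,k)/2$.

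**Theorem 3.1 (Optimal accuracy of component moments).** *For all $2\le k\le n$,*
$$c\,\min\Big\{1,\frac{\sqrt k}{n-k}\Big\}\ \le\ \omega(n,k)\ \le\ C\,\min\Big\{1,\frac{\sqrt k}{n-k}\Big\},$$
*where the minimum is $1$ if $k=n$.*

Appendix A contains the proof. The theorem says that all bounded $k$-node moments are asymptotically recoverable exactly when $n-k\gg\sqrt n$.

For the upper bound, we estimate powers of $\theta_h(W)$ using subgraphs that overlap almost completely. A signed combination of such overlaps cancels nearly all of their dependence. The lower bound uses the construction that follows.

### 3.2 Phantom Clusters

The main ingredient is a family of graphons with an abrupt threshold. They are exactly indistinguishable on $d$ nodes, and almost perfectly distinguishable on $d+o(\sqrt d)$ nodes.

**Proposition 3.2 (All-or-nothing graphons).** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $m=\lceil d+d^{0.4}\rceil$. There are step graphons $U_0,\dots,U_3$ and isomorphism-closed families $\mathcal C_0,\dots,\mathcal C_3$ of connected $m$-node graphs such that:*

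1. *For $j\le d$, the law $P_j(U_a)$ does not depend on $a$.*
2. *For every $j$ and $b\ne a$, almost surely no induced subgraph of $\mathbb G(j,U_a)$ lies in $\mathcal C_b$.*
3. *For every $j$ and $G\sim\mathbb G(j,U_a)$, the law of the set system $\{S:G[S]\in\mathcal C_a\}$ does not depend on $a$.*
4. *$\Pr(\mathbb G(m,U_a)\in\mathcal C_a)\ge1-3d^{-0.1}$.*

We call a member of $\mathcal C_a$ an *$a$-certificate*. The proof, in Appendix B, gives each node a share of the secret $a$ in the scheme of Shamir (1979). The randomness of that scheme becomes a symmetry of the graphon, in the manner of Cai, Fürer and Immerman (1992).

Now take $d=\lfloor n/2\rfloor$ and sample $n$ nodes from $U_0\oplus U_1$. The larger side typically exceeds $d$ by order $\sqrt n$ and reveals its secret. The smaller side reveals nothing. The graph therefore looks as though both sides held the same secret, chosen by a fair coin.

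**Theorem 3.3 (Phantom clusters).** *For every sufficiently large $n$, there are step graphons $W_{ab}$, $a,b\in\{0,1,2,3\}$, such that*
$$P_n(W_{ab})=\tfrac12P_n(W_{aa})+\tfrac12P_n(W_{bb}). \tag{1}$$
*Whenever $\{a,b\}\cap\{a',b'\}=\emptyset$ and $0\le s<n$,*
$$d_{\rm TV}\big(P_{n-s}(W_{ab}),P_{n-s}(W_{a'b'})\big)\ \ge\ 1-C\Big(\frac s{\sqrt n}+n^{-0.1}\Big). \tag{2}$$
*Moreover, the balanced mixtures $\{W_{01},W_{23}\}$, $\{W_{02},W_{13}\}$ and $\{W_{03},W_{12}\}$ are $n$-equivalent. Consider any algorithm that receives $T\ge2$ independent $n$-node graphs and decides which pairs share a component. On one of these three mixtures, it errs on an expected fraction at least $1/4$ of the pairs.*

Appendix C contains the proof. By (1) and (2), the same data are explained exactly by the single graphon $W_{01}$ and by the two almost singular components $W_{00}$ and $W_{11}$. Knowing that there are two components does not remove the ambiguity. In each of the three mixtures above, an observer who knows the components classifies a graph with error $O(n^{-0.1})$, yet unsupervised clustering fails.

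### 3.3 The Information Hidden in a Single Graphon

We next ask how quickly phantom clusters must disappear as nodes are removed. Let $I_k(\mathcal M)$ be the mutual information between the component index and a $k$-node graph drawn from that component. Let $J_K(n,k)$ be the supremum of $I_k(\mathcal M)$ over mixtures of at most $K$ components that are $n$-equivalent to a single graphon.

Put $\psi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$, which is at least $u^2$ on $[0,1]$. For $0<s\le k$, define
$$\Lambda(k,s)=\frac k2\,\psi\Big(\frac sk\Big)\ \ge\ \frac{s^2}{2k},\qquad \varepsilon(k,s)=\big(e^{2\Lambda(k,s)}-1\big)^{-1/2}.$$

**Theorem 3.4 (Exact exponent of hidden information).** *Let $n/2<k<n$ and $s=n-k$. Then*
$$J_K(n,k)\le 2K\,\varepsilon(k,s).$$
*If $K\ge2$ is fixed, $s/\sqrt n\to\infty$ and $k\ge n/2+3\sqrt n$, then*
$$J_K(n,k)=\exp\big(-(1+o(1))\,\Lambda(k,s)\big).$$

The upper bound comes from an extremal polynomial. The lower bound comes from the probability that more than $n/2$ of $k$ nodes fall on one side. The two have the same exponent, both for moderate and for large deviations.

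The same polynomial shows that the clustering obstruction in Theorem 3.3 also ends at $s\asymp\sqrt n$.

**Corollary 3.5 (Spare nodes make clusters unique).** *Let $n/2<k<n$, and let $\mathcal M,\mathcal M'$ be $n$-equivalent. Suppose each has a classifier that identifies its component from a $k$-node graph with error probability at most $\delta$. Draw two independent graphs from the common $k$-node law. The classifiers agree on whether these graphs belong together with probability at least $1-8\delta-4\varepsilon(k,n-k)$.*

Both statements are proved in Appendix D.

## 4. Conclusion

We determined, up to constants, the worst-case accuracy with which $n$-node graphs identify the bounded $k$-node moments of a graphon mixture. The usable motif size extends far beyond the range covered by concentration of empirical densities, and it ends about $\sqrt n$ nodes short of the graph size. Beyond that point, even nearly perfect separation does not certify that a dataset contains more than one generative model.

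These results concern unlimited data and worst-case graphons. The number of graphs needed to approach the rate of Theorem 3.1 remains open. Appendix E discusses the scope further.

## References

- Arad, I., Landau, Z., and Vazirani, U. Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B*, 2012.
- Azizpour, A., Ramezanpour, R., and Segarra, S. From moments to models: Graphon-mixture learning for mixup and contrastive learning. arXiv:2510.03690, 2025.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Cantor, D. G. On arithmetical algorithms over finite fields. *J. Combin. Theory A*, 1989.
- Erdős, P. and Rényi, A. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 1963.
- Kahn, J., Linial, N., and Samorodnitsky, A. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
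- Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.
- Mukherjee, S. S., Sarkar, P., and Lin, L. On clustering network-valued data. *NeurIPS*, 2017.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Shamir, A. How to share a secret. *Commun. ACM*, 1979.
- Sherstov, A. A. Making polynomials robust to noise. *Theory of Computing*, 2013.
- Szegő, G. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Vandermeulen, R. A. and Scott, C. D. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Wang, Q. and Lindsay, B. Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica*, 2014.
- Xu, T., Zhu, R., and Shao, X. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008, 2022.

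## Appendix A. Proof of Theorem 3.1

### A.1 Reusing Nodes

We work in the $L^2$ space of the variables $(\eta_i,\xi_{ij})$ that generate $G\sim\mathbb G(k,W)$. For $S\subseteq[k]$, let $E_S$ integrate out every variable attached to a node of $S$, including its pair variables. These operators are commuting orthogonal projections, and $E_SE_{S'}=E_{S\cup S'}$. Hence
$$\Delta=\sum_{i=1}^k(I-E_{\{i\}})$$
is self-adjoint with spectrum in $\{0,\dots,k\}$. Its kernel consists of the constants.

Call an operator *$r$-local* if it is a linear combination of the $E_S$ with $|S|\le r$, with coefficients independent of $W$. A polynomial of degree $r$ in $\Delta$ is $r$-local. For a $k$-node statistic $h$, let $H$ be multiplication by $h(G)$.

**Lemma A.1 (Local expressions are observable).** *Suppose $A_i$ is $r_i$-local and $\sum_i r_i\le n-k$. There is an $n$-node statistic $g$ such that, for every $W$,*
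$$\langle 1,HA_1HA_2\cdots A_{j-1}H1\rangle=\theta_g(W).$$
*In particular, this expression has the same average under $n$-equivalent mixtures.*

*Proof.* By linearity, assume $A_i=E_{S_i}$. Start with $G_1\sim\mathbb G(k,W)$. Obtain $G_{i+1}$ from $G_i$ by replacing the nodes in positions $S_i$ with fresh nodes, together with fresh incident pair variables. The expression equals $\mathbb E\prod_{i=1}^jh(G_i)$.

At most $n$ nodes are used. The graphs $G_i$ are jointly distributed as the subgraphs of $\mathbb G(n,W)$ induced on fixed ordered $k$-tuples. Take $g$ to be the product of $h$ over these tuples. ∎

We now approximate the projection onto constants by a local operator. The required polynomials are familiar from the approximate degree of OR (Nisan and Szegedy, 1994; Kahn et al., 1996). Polynomials of this kind also serve as approximate ground-state projectors (Arad et al., 2012). We need a version with an explicit exponent.

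**Lemma A.2 (Approximate projection).** *For $1\le r<k$, there is a real polynomial $q$ of degree at most $r$ with $q(0)=1$ and $|q(x)|\le\varepsilon(k,r)$ for $x=1,\dots,k$.*

*Proof.* For $0\le j<k$, the discrete Chebyshev polynomial
$$t_j(x)=j!\sum_{i=0}^j(-1)^{j-i}\binom ji\binom{x+i}j\binom{x+i-k}j$$
has degree $j$. These polynomials are orthogonal on $\{0,\dots,k-1\}$, with squared norms $\frac k{2j+1}\prod_{i=1}^j(k^2-i^2)$ (Szegő, 1975, §2.8).

At $x=-1$ only the term $i=0$ survives, so $|t_j(-1)|=\prod_{i=1}^j(k+i)$. The orthonormal versions $p_j$ therefore satisfy
$$p_j(-1)^2=\frac{2j+1}k\,a_j,\qquad a_j=\prod_{i=1}^j\frac{k+i}{k-i}.$$
For $j\ge1$ we have $(2j+1)a_j=(k+j+1)a_j-(k+j)a_{j-1}$. Telescoping gives
$$\Sigma:=\sum_{j=0}^rp_j(-1)^2=\frac{k+r+1}k\,a_r-1\ \ge\ a_r-1.$$
Also,
$$\log a_r\ge\int_0^r\log\frac{k+x}{k-x}\,dx=2\Lambda(k,r).$$
Set $q(x)=\Sigma^{-1}\sum_{j\le r}p_j(-1)p_j(x-1)$. Then $q(0)=1$ and $\sum_{x=1}^kq(x)^2=\Sigma^{-1}\le\varepsilon(k,r)^2$. ∎

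### A.2 The Upper Bound

Let $h$ take values in $[0,1]$, and let $\mathcal M,\mathcal M'$ be $n$-equivalent. Put $s=n-k$ and $r=\lceil2\sqrt k\rceil\le3\sqrt k$. If $s<7r$, the trivial bound $\omega\le1$ suffices. Otherwise let $p=\lfloor s/(7r)\rfloor\ge1$.

There is a polynomial $q$ of degree at most $r$ with $q(0)=1$ and $|q|\le1/4$ on $\{1,\dots,k\}$. For $r<k$ this is Lemma A.2, since $2\Lambda(k,r)\ge4$. For $r\ge k$, take $\prod_{i=1}^k(1-x/i)$. Let $Q=q(\Delta)$.

**Matching moments.** Reducing the error of each projection separately would waste nodes. We instead truncate the whole product at once, in the spirit of Sherstov (2013). For complex $|z|<4$, define
$$\Pi(z)=I+\sum_{i\ge1}z^i(Q^i-Q^{i-1}).$$
This operator fixes constants. On every other eigenspace of $\Delta$, the operator $Q$ acts by a number $y\in[-\frac14,\frac14]$, and $\Pi(z)$ acts by $(1-z)/(1-zy)$. Thus $\Pi(1)$ is the projection onto constants, and $\|\Pi(z)\|\le6$ for $|z|\le2$.

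For $j\ge1$, the function
$$F_j(z)=\langle1,H(\Pi(z)H)^{j-1}1\rangle$$
is analytic in $|z|<4$. It satisfies $F_j(1)=\theta_h(W)^j$ and $|F_j(z)|\le6^{j-1}$ for $|z|\le2$. By Cauchy's estimate, its $i$-th Taylor coefficient has modulus at most $6^{j-1}2^{-i}$.

That coefficient is a finite sum of expressions as in Lemma A.1, each of total locality at most $ir$. For $i\le7p$, its averages under $\mathcal M$ and $\mathcal M'$ therefore agree. Summing the remaining coefficients gives
$$\big|\mathbb E_{\mathcal M}\theta_h^j-\mathbb E_{\mathcal M'}\theta_h^j\big|\le6^j\,2^{-7p}. \tag{3}$$

**From moments to Wasserstein distance.** Let $\varphi$ be 1-Lipschitz on $[0,1]$ with $\varphi(0)=0$. By Jackson's theorem, there is a polynomial $f(x)=\sum_{j\le p}f_jx^j$ with $|f-\varphi|\le1/p$ on $[0,1]$. In particular, $|f|\le2$ there.

The Bernstein–Walsh inequality then gives $|f(z)|\le2(2|2z-1|+1)^p$ for complex $z$. Cauchy's estimate on $|z|=12$ yields $|f_j|\le2\cdot51^p\,12^{-j}$. Together with (3),
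$$\big|\mathbb E_{\mathcal M}\varphi(\theta_h)-\mathbb E_{\mathcal M'}\varphi(\theta_h)\big|\le\frac2p+2\Big(\frac{51}{128}\Big)^p\le\frac4p\le\frac{168\sqrt k}{s}.$$
This proves the upper bound. ∎

### A.3 The Lower Bound

Both examples below use the standard device of conditioning a binomial variable on its parity.

**Lemma A.3 (Parity gap).** *Let $L\ge2$, and let $\vartheta:\{0,\dots,L\}\to\mathbb R$ be nondecreasing. Suppose $\vartheta(w+1)-\vartheta(w)\ge\gamma$ whenever $w<L$ and $|2w-L|\le4\sqrt L$. For $w\sim{\rm Bin}(L,\frac12)$, the laws of $\vartheta(w)$ given even $w$ and given odd $w$ are at $\mathsf W_1$-distance at least $\gamma/2$.*

*Proof.* If $|2w-L|\le2\sqrt L$, then $\vartheta(w)$ is at distance at least $\gamma$ from every $\vartheta(w')$ with $w'\ne w$. By Chebyshev's inequality this condition fails with probability at most $1/4$, and hence with probability at most $1/2$ given even parity. Now test against the distance to the set $\{\vartheta(w'):w'\text{ odd}\}$. ∎

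**First example: $\omega(n,k)\ge c\sqrt k/n$ for all $2\le k\le n$.** Let $V_x$ be the indicator of $[0,x]^2$. Every probability under $P_n(V_x)$ is a polynomial in $x$ of degree at most $n$.

Take $L=n+1$ and $x=\frac14+\frac w{2L}$ with $w\sim{\rm Bin}(L,\frac12)$. An $L$-th finite difference annihilates polynomials of degree at most $n$. The mixtures obtained by conditioning on even and on odd $w$ are therefore $n$-equivalent.

Let $h$ indicate that more than $\lfloor k/2\rfloor$ nodes are non-isolated. Then $\theta_h(V_x)=\Pr({\rm Bin}(k,x)>\lfloor k/2\rfloor)$, whose derivative in $x$ is
$$k\Pr\big({\rm Bin}(k-1,x)=\lfloor k/2\rfloor\big).$$
By Stirling's formula, this is at least $c\sqrt k$ when $x\in[\frac14,\frac34]$ and $|x-\frac12|\le2/\sqrt k$. Lemma A.3 applies with $\gamma=c\sqrt k/(2L)$.

**Second example: few spare nodes.** Let $s=n-k$, $L=\max\{2,\lceil s^2/n\rceil\}$ and $d=\lfloor n/L\rfloor$. We may enlarge $d_0$ by an absolute amount.

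If $k<n/2$ or $d<d_0$, then either $n$ is bounded or $s\ge cn$. In both cases the first example suffices. Assume therefore that $k\ge n/2$ and $d\ge d_0$.

Use Proposition 3.2 to define $W_\sigma=U_{\sigma_1}\oplus\dots\oplus U_{\sigma_L}$ for $\sigma\in\{0,1\}^L$. Since $L(d+1)>n$, every assignment of $n$ nodes to sides leaves some side $u$ with at most $d$ nodes. Given the assignment, property 1 shows that flipping $\sigma_u$ does not change the law of the graph. The uniform mixtures over even and over odd $\sigma$ are thus $n$-equivalent.

In a $k$-node sample, let $n_u$ be the size of side $u$. Let $Y_u$ be the largest number of node-disjoint induced $\sigma_u$-certificates in that side. By property 3, the vector $(Y_u)$ is exchangeable and its law does not depend on $\sigma$. Since $Y_u\le n_u/d$ and $n_u\sim{\rm Bin}(k,1/L)$, we have $\mathbb EY_u^2\le2$.

The mean of $n_u$ is at least $d-s/L\ge d-\sqrt{d+1}$, and its variance is at least $d/4$. Hence $m$ exceeds the mean by at most four standard deviations. The Berry–Esseen theorem and property 4 give
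$$\Pr(Y_u\ge1)\ge c_0$$
for an absolute constant $c_0>0$.

Certificates are connected, so each lies within one side. By property 2,
$$Z=\sum_u(2\sigma_u-1)Y_u$$
equals the packing number of 1-certificates minus the packing number of 0-certificates in the whole graph. It is therefore a statistic that does not refer to $\sigma$.

Let $h$ be $\frac12+Z/(2B\sqrt L)$ clipped to $[0,1]$, where the constant $B\ge4$ satisfies $136/B^2\le c_0/2$. By symmetry, $\theta_h(W_\sigma)=\vartheta(w)$ depends only on $w=\sum_u\sigma_u$.

Couple all $\sigma$ through the same vector $(Y_u)$. Changing $\sigma_u$ from 0 to 1 adds $2Y_u$ to $Z$, so $\vartheta$ is nondecreasing. If $|2w-L|\le4\sqrt L$, exchangeability gives
$$\mathbb EZ^2=L\,\mathbb EY_1^2+\big((2w-L)^2-L\big)\,\mathbb EY_1Y_2\le34L.$$
With probability at least $c_0/2$, we then have both $Y_u\ge1$ and $|Z|\le B\sqrt L/2$. On this event the change raises $h$ by at least $1/(B\sqrt L)$. Lemma A.3 yields
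$$\omega(n,k)\ge\frac{c_0}{4B\sqrt L}\ge c\min\Big\{1,\frac{\sqrt k}s\Big\}.\qquad∎$$

### A.4 Comparison with Earlier Bounds

The table lists the error obtained for the distribution of a $k$-node moment across components, given unlimited graphs.

| Approach | Error | Tends to zero when |
|---|---|---|
| Concentration of each empirical density (Azizpour et al., 2025) | $O(\sqrt{k/n}+e(F)/n)$ | $k,\ e(F)=o(n)$ |
| Moments of disjoint blocks (via Tian et al., 2017) | $O(k/n)$ | $k=o(n)$ |
| Theorem 3.1 | $\Theta(\min\{1,\sqrt k/(n-k)\})$ | $n-k\gg\sqrt n$ |

The first bound also controls each individual graph. The other two concern the population.

## Appendix B. Proof of Proposition 3.2

Throughout, $d$ is sufficiently large. Let $\ell=\lceil1.7\log_2d\rceil$, $N=2^\ell$ and $R=\lceil d^{0.9}\rceil$. Let $\mathbb F$ be the field with $N$ elements, written as $\ell$-bit strings in a fixed basis. Identify the four secrets with four distinct elements of $\mathbb F$.

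Each node will hold the share $a\alpha^d$ at a random point $\alpha$. The graph will reveal these shares only up to adding a polynomial of degree below $d$. Since an edge carries one bit, we first describe such polynomials by sparse equations.

### Step 1: A sparse linear system

**Lemma B.1.** *There is a homogeneous linear system over $\mathbb F$ with $O(\ell N)$ unknowns and equations such that:*

- *each equation contains $O(\ell)$ unknowns;*
- *each unknown occurs in at least one and at most $O(\ell)$ equations;*
- *there are distinguished unknowns $y[\alpha]$, $\alpha\in\mathbb F$, whose values over all solutions are exactly the vectors $(f(\alpha))_\alpha$ with $\deg f<d$.*

*Proof.* We use the remainder tree of the additive Fourier transform (Cantor, 1989). Fix $\mathbb F_2$-subspaces $V_0\subset\dots\subset V_\ell=\mathbb F$ with $\dim V_j=j$, and put $g_j(X)=\prod_{v\in V_j}(X-v)$.

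By induction, $g_j$ is additive and contains only the monomials $X^{2^i}$ with $i\le j$. Indeed, $g_{j+1}=g_j^2-g_j(v)g_j$ for any $v\in V_{j+1}\setminus V_j$. For a coset $D=v+V_j$, the monic polynomial $g_D=g_j-g_j(v)$ has degree $2^j$, vanishes on $D$, and has at most $j+2$ terms.

For each coset $D$ of each $V_j$, introduce as unknowns the coefficients of a polynomial $r_D$ of degree below $2^j$. If $j<\ell$, introduce a second such polynomial $q_D$. Impose coefficientwise
$$r_{D'}=q_Dg_D+r_D,$$
where $D'$ is the coset of $V_{j+1}$ containing $D$. Finally, require the coefficients of $r_{\mathbb F}$ of degree at least $d$ to vanish.

By division with remainder, every $f=r_{\mathbb F}$ of degree below $d$ extends to exactly one solution. In that solution $r_{\{\alpha\}}=f(\alpha)$, and we take this unknown as $y[\alpha]$. Each level has $O(N)$ unknowns and equations, and the sparsity bounds follow from that of $g_D$. ∎

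Split the equations into $R$ groups of nearly equal size. Let $A_\rho$ be the set of all bit positions of the unknowns occurring in group $\rho$. Then $|A_\rho|=O(\ell^3d^{0.8})$, and each position lies in at least one and at most $O(\ell)$ of these sets.

Greedily color the positions with $O(\ell^4d^{0.8})$ colors so that positions in a common $A_\rho$ get different colors. Split the color classes into pieces of size at most $d^{0.85}$. This can be done with fewer than $R$ pieces. After padding with empty sets, we obtain a partition $B_1,\dots,B_R$ of the positions with
$$|B_\pi|\le d^{0.85},\qquad|A_\rho\cap B_\pi|\le1.$$
Let $X_\alpha$ be the set of positions of $y[\alpha]$. It lies inside some $A_\rho$, so $|X_\alpha\cap B_\pi|\le1$ as well.

### Step 2: The graphons

A *label* consists of a point $\alpha\in\mathbb F$, a mode $\mu\in\mathbb Z_5$, and one of $2R$ roles. The roles are "checker $\rho$" and "probe $\pi$" for $\rho,\pi\in[R]$.

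A *type* consists of a label, a state $x$ and a share $z$:

- The state of checker $\rho$ is an assignment to $A_\rho$ that solves the equations of group $\rho$.
- The state of probe $\pi$ is an arbitrary assignment to $B_\pi$.
- The share is an element of $\mathbb F$, viewed as an assignment to $X_\alpha$.

The set $\Omega$ of types satisfies $\log|\Omega|=O(d^{0.85})$.

Consider two types, the second of which is a probe $\pi$, and mark the data of the second with primes. Their labels are *linked* in the following two cases, each of which specifies the edge indicator modulo 2.

- **(L1)** The first is a checker $\rho$, $\mu'-\mu\in\{0,\pm1\}$, and $A_\rho\cap B_\pi=\{v\}$. The edge is $x_v+x'_v$.
- **(L2)** $\mu'-\mu=2$ and $X_\alpha\cap B_\pi=\{v\}$. The edge is $z_v+x'_v$.

For an unordered pair, at most one case applies, and in at most one order. For unlinked labels $\lambda,\lambda'$, the edge is $\Gamma(\lambda,\lambda')$, where $\Gamma$ is a symmetric binary table chosen in Step 5.

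Under secret $a$, draw a uniform label and a uniform admissible state, and set $z=a\alpha^d$. This distribution on $\Omega$, together with the edge rule, defines the step graphon $U_a$. Neither the edge rule nor the distribution of labels depends on $a$.

### Step 3: At most $d$ nodes reveal nothing

Condition on the labels of $j\le d$ nodes, and fix secrets $a,b$. By interpolation, some $f$ of degree below $d$ satisfies $f(\alpha_i)=(b-a)\alpha_i^d$ at all their points. Let $y$ be a solution of the system that corresponds to $f$.

Add the appropriate restriction of $y$ to every state and every share. The states remain independent and uniform on their admissible sets. The shares change from $a\alpha_i^d$ to $b\alpha_i^d$. Every linked edge changes by $y_v+y_v=0$, and unlinked edges depend only on labels. Hence $P_j(U_a)=P_j(U_b)$, which is property 1.

### Step 4: Complete label sequences determine the secret

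Call a sequence of $m$ labels *complete* if it contains all $10R$ combinations of role and mode, and at least $d+1$ distinct points.

**Lemma B.2.** *Suppose two type sequences, possible under $U_a$ and $U_b$ respectively, have the same complete label sequence and produce the same graph. Then $a=b$.*

*Proof.* Let $\delta_i$ be the difference between the two states of node $i$. Fix a position $v\in B_\pi$. It is held in the states of the probes $\pi$, and of the checkers $\rho$ with $v\in A_\rho$.

By (L1), such a checker and such a probe have the same value of $\delta_{i,v}$ whenever their modes differ by at most one. Every role occurs in every mode, so these comparisons connect all holders of $v$. Call the common value $y_v$.

For each $\rho$, the restriction of $y$ to $A_\rho$ is a difference of two solutions of group $\rho$. Thus $y$ solves the whole system, and $y[\alpha]=f(\alpha)$ for some $f$ of degree below $d$.

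For every node $i$ and every $v\in X_{\alpha_i}$, some probe holding $v$ has mode $\mu_i+2$. By (L2), the two shares of node $i$ differ at $v$ by $y_v$. Hence $f(\alpha_i)=(b-a)\alpha_i^d$ at $d+1$ distinct points. This forces $f(X)=(b-a)X^d$, so $a=b$. ∎

A random sequence misses some combination of role and mode with probability at most $10Re^{-d/(10R)}$. If it has at most $d$ distinct points, then at least $d^{0.4}$ pairs of nodes have equal points. The expected number of such pairs is $\binom m2/N\le2d^{0.3}$. By Markov's inequality, the sequence is complete with probability at least $1-(2+o(1))d^{-0.1}$.

### Step 5: The graph determines the labels

Call a label sequence *rigid* if no graph on $[m]$ produced by types with these labels is also produced by a sequence in $\Omega^m$ with different labels. Call it *$\Gamma$-connected* if its unlinked pairs with $\Gamma=1$ form a connected graph on $[m]$. Call it *spread* if its labels are distinct and every possible label is linked to at most $m/100$ of them.

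A fixed label is linked to a uniform label with probability
$$O\Big(\frac{\max_\rho|A_\rho|+\ell+\ell\max_\pi|B_\pi|}{R}+\frac{\max_\pi|B_\pi|}N\Big)=o(1).$$
There are $10RN$ labels. By Hoeffding's inequality and a union bound, a random sequence fails to be spread with probability at most $m^2/(10RN)+10RNe^{-cm}=O(d^{-0.6})$.

The next argument adapts the proof that random graphs are asymmetric (Erdős and Rényi, 1963).

**Lemma B.3.** *Fix a spread sequence $(\lambda_i)_{i\le m}$. For a uniformly random symmetric table $\Gamma$, it is rigid and $\Gamma$-connected with probability at least $1-e^{-cm}$.*

*Proof.* Suppose rigidity fails. Then a competing type sequence has labels $(\lambda'_i)$ that differ from $(\lambda_i)$ exactly on a set $D$ of size $t\ge1$. Fix $D$ and the competing types on $D$. There are at most $(m|\Omega|)^t$ choices.

At least $t(m-1)/2$ pairs $\{i,j\}$ meet $D$. Discard the following pairs:

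- those for which $\lambda_i,\lambda_j$ are linked, at most $tm/100$ pairs;
- those with $i\in D$ and $j\notin D$ for which $\lambda'_i,\lambda_j$ are linked, at most $tm/100$ pairs;
- those with $\{\lambda'_i,\lambda'_j\}=\{\lambda_i,\lambda_j\}$, at most $t$ pairs.

At least $0.4tm$ pairs remain. For each of them, equality of the two graphs forces $\Gamma(\lambda_i,\lambda_j)$ to equal either a different entry of $\Gamma$ or a constant determined by the competing types on $D$.

The entries $\Gamma(\lambda_i,\lambda_j)$ are distinct for distinct pairs. Hence at least $0.4tm$ variables occur in this affine system over $\mathbb F_2$. Each equation contains at most two variables, and every variable that occurs must occur in any basis chosen among the rows. The rank is therefore at least $tm/5$, so the system holds with probability at most $2^{-tm/5}$. Rigidity fails with probability at most
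$$\sum_{t\ge1}\big(m|\Omega|\,2^{-m/5}\big)^t\le2^{-m/6}.$$

For any two nodes, at least $m/2$ other nodes are linked to neither. Each is a common $\Gamma$-neighbor independently with probability $1/4$. Connectivity therefore fails with probability at most $m^2(3/4)^{m/2}$. ∎

Call a label sequence *readable* if it is complete, rigid and $\Gamma$-connected. This notion is invariant under reordering. By averaging over $\Gamma$, we can fix a table for which a random sequence is readable with probability at least $1-3d^{-0.1}$.

Let $\mathcal C_a$ consist of the graphs produced by type sequences that are possible under $U_a$ and have readable labels. These graphs are connected.

Take a sample $G$ from $U_a$ and a set $S$ of $m$ nodes. If $G[S]\in\mathcal C_b$, rigidity forces the actual labels on $S$ to be the readable ones, and Lemma B.2 gives $b=a$. Conversely, readable labels on $S$ imply $G[S]\in\mathcal C_a$. Thus
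$$G[S]\in\mathcal C_b\iff b=a\ \text{ and the labels on }S\text{ are readable}.$$
Since the law of the labels does not depend on $a$, properties 2, 3 and 4 follow. ∎

## Appendix C. Proof of Theorem 3.3

Apply Proposition 3.2 with $d=\lfloor n/2\rfloor$, and set $W_{ab}=U_a\oplus U_b$.

**The identity.** Condition on the sides of the $n$ nodes. At least one side has at most $d$ nodes. By property 1, the conditional law of the graph does not depend on the secret of that side. It follows that
$$P_n(W_{ab})+P_n(W_{ba})=P_n(W_{aa})+P_n(W_{bb}).$$
Exchanging the sides shows that $P_n(W_{ab})=P_n(W_{ba})$. This gives (1).

**The separation.** Let $k=n-s$. We may assume $k\ge n/2$, since otherwise (2) is trivial. By property 4, the graph $\mathbb G(k,W_{ab})$ contains an induced $a$- or $b$-certificate with probability at least
$$\beta_k=(1-3d^{-0.1})\Pr\big(\max\{Y,k-Y\}\ge m\big),\qquad Y\sim{\rm Bin}(k,\tfrac12). \tag{4}$$
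Under $W_{a'b'}$ this event has probability zero, by connectivity and property 2.

At most $2m-k\le s+2n^{0.4}+2$ values of $Y$ satisfy $\max\{Y,k-Y\}<m$. Each has probability at most $k^{-1/2}$. This proves (2).

**The clustering bound.** The three mixtures correspond to the three perfect matchings of $\{0,1,2,3\}$. By (1), a graph and its component can be generated as follows. Draw a uniform secret $a$, draw the graph from $P_n(W_{aa})$, and let the component be the matched pair containing $a$. The law of the secrets and graphs does not depend on the matching, so the mixtures are $n$-equivalent.

Choose the matching uniformly at random, and reveal all secrets to the algorithm. Two graphs have different secrets with probability $3/4$. In that case they share a component with conditional probability $1/3$, so every decision about them errs with probability at least $1/3$. The expected fraction of wrong pairs is at least $1/4$ on average over the matchings, and hence for one of them. ∎

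## Appendix D. Proofs of Theorem 3.4 and Corollary 3.5

Let $s=n-k<k$ and $\varepsilon=\varepsilon(k,s)$. Take $Q=q(\Delta)$, with $q$ from Lemma A.2 for $r=s$. For every $k$-node statistic $h$ and every graphon $W$,
$$\big|\langle h(G),Q\,h(G)\rangle-\theta_h(W)^2\big|\le\varepsilon\,\theta_{h^2}(W).$$
By Lemma A.1, the inner product has the same average under $n$-equivalent mixtures. So does $\theta_{h^2}$. Therefore
$$\big|\mathbb E_{\mathcal M}\theta_h^2-\mathbb E_{\mathcal M'}\theta_h^2\big|\le2\varepsilon\,\mathbb E_{\mathcal M}\theta_{h^2}. \tag{5}$$

**Upper bound in Theorem 3.4.** Let $\mathcal M'$ be a single graphon $V$, and put $P=P_k(\mathcal M)=P_k(V)$. For a component $W_a$ of $\mathcal M$, let $h=dP_k(W_a)/dP-1$ on the support of $P$, and $h=0$ elsewhere.

Write $\chi_a=\mathbb E_Ph^2$ for the chi-square divergence. Then $\theta_h(V)=0$ and $\theta_h(W_a)=\chi_a$. Inequality (5) gives $w_a\chi_a^2\le2\varepsilon\chi_a$, so $w_a\chi_a\le2\varepsilon$. Since Kullback–Leibler divergence is at most chi-square divergence,
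$$I_k(\mathcal M)=\sum_aw_a\,{\rm KL}\big(P_k(W_a)\,\|\,P\big)\le2K\varepsilon.$$
If $s/\sqrt n\to\infty$, then $\Lambda(k,s)\to\infty$ and $\varepsilon=(1+o(1))e^{-\Lambda(k,s)}$.

**Lower bound in Theorem 3.4.** Take the balanced mixture of $W_{00}$ and $W_{11}$, which is $n$-equivalent to $W_{01}$. A certificate identifies the component with certainty. Hence $I_k\ge\beta_k\log2$, with $\beta_k$ as in (4).

For $k/2<j\le k$, the standard entropy estimate for binomial coefficients reads
$$\binom kj2^{-k}\ge(2k)^{-1/2}e^{-\Lambda(k,\,2j-k)}.$$
The interval $[n/2+\sqrt n,\ n/2+3\sqrt n]$ contains at least $\sqrt n$ integers. For large $n$, all of them lie between $m$ and $k$. Summing over them gives
$$\beta_k\ge c\,e^{-\Lambda(k,\,s+6\sqrt n)}.$$
The function $\psi(u)/u^2$ extends to a positive continuous function on $[0,1]$. Since $s/\sqrt n\to\infty$, it follows that $\Lambda(k,s+6\sqrt n)=(1+o(1))\Lambda(k,s)$. ∎

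**Proof of Corollary 3.5.** Let $\hat a$ and $\hat a'$ be the classifiers for $\mathcal M$ and $\mathcal M'$. Let $\kappa(W)$ be the probability that $\hat a$ gives the same answer on two independent $k$-node graphs from $W$. Then $\mathbb E_{\mathcal M}\kappa\ge1-2\delta$. Summing (5) over the indicators of the classes of $\hat a$ gives $\mathbb E_{\mathcal M'}\kappa\ge1-2\delta-2\varepsilon$.

Draw two graphs independently from $\mathcal M'$. Suppose $\hat a'$ puts them together and $\hat a$ separates them. Then one of two events occurs:

- The classifier $\hat a'$ makes an error. This has probability at most $2\delta$.
- The graphs come from the same component and $\hat a$ separates them. This has probability at most $\mathbb E_{\mathcal M'}(1-\kappa)\le2\delta+2\varepsilon$.

The opposite disagreement is bounded in the same way, for a total of $8\delta+4\varepsilon$. ∎

## Appendix E. Scope and Limitations

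**Unlimited data.** The upper bounds are identifiability statements. The statistics that prove them have signed coefficients that can be very large, and we claim no efficient sample complexity. The impossibility results hold for every number of graphs, because the laws involved are exactly equal.

**Worst-case statistics and mixtures.** The upper bound in Theorem 3.1 applies to each motif density. Its lower bound uses bounded linear combinations of motif indicators, and a number of components that may grow with $n$ and $k$. Theorem 3.3 and the lower bound in Theorem 3.4 use at most two components.

**The examples.** The graphons depend on $n$, have many steps, and require $n$ to be large. Their separation is measured by the total variation distance between sampled graphs. We make no claim that they are separated by a constant in cut distance.
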